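# What Triangular Attention Adds: Exponential Separations within 3-WL at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph learning architectures are usually compared by their level in the Weisfeiler–Leman (WL) hierarchy. By this measure, matrix-multiplication networks such as PPGN, the Edge Transformer, and networks whose messages see all three sides of a triangle are equivalent. We show that they are exponentially far apart in size. There is a graph property that a two-layer Edge Transformer of constant width decides, while every matrix-multiplication network must aggregate $\Omega(n)$ bits per node pair. More generally, the cost of simulating a layer of one kind by networks of the next weaker kind is given, up to a logarithmic factor, by a matrix rank capped at $n$. We then classify all chain rules with relation variables that each kind of network can evaluate at constant size. The Edge Transformer composes a relation with itself for all relations at once, but it needs polynomial size to do so for three copies. The lower bounds are unconditional and allow arbitrary depth and arbitrary local computation.

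## 1 Introduction

Müller et al. [1] proved that the Edge Transformer (ET) of Bergen et al. [2] has exactly 3-WL expressive power. Through the three-variable counting logic, they used this to explain how the ET composes relations. Their construction sets the query and key matrices to zero, which turns triangular attention into a matrix product. Their theory therefore applies equally to the older, attention-free PPGN [3], and it leaves open whether attention contributes anything. The same question arises in structure prediction. AlphaFold uses both triangle multiplication and triangle attention [4], and recent work proposes to drop the latter [5].

Distinguishing power cannot answer this question, so one needs lower bounds on network size. These are hard to obtain for deep networks in which all tokens interact, because the computation graph has no small cut.

In this work, we obtain small cuts from equivariance. An equivariant network keeps the same state on all pairs in an orbit of the input's automorphism group. For suitable groups, only a constant number of distinct values then crosses between two parts of the input in each aggregation. Which groups have this effect depends on the form of the aggregation, and this separates the architectures.

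Our contributions are as follows.

1. We determine, up to a logarithmic factor, the cost of replacing a triangular layer by any number of matrix-product layers. We do the same for replacing a layer whose messages depend on the receiving pair by triangular layers (Theorem 1).
2. We obtain gaps of $O(\log n)$ versus $\Omega(n)$ bits on undirected graphs with four node colors (Theorem 2), and an exponential gap at every tensor order (Theorem 3).
3. We classify all chain rules with relation variables for the three kinds of networks (Theorem 4). These lower bounds also hold for continuous networks with exact real arithmetic, and in the presence of arbitrary structural encodings.

## 2 Related work

Loukas [7] derives depth–width trade-offs for message passing from sparse cuts in the input graph. That approach does not apply to global models. For transformers, Sanford et al. [8] prove communication lower bounds for one layer, and Chen et al. [10] treat several layers of decoder-only models. The closest result is due to Kozachinskiy et al. [9], who show that a composition task is hard for *one* layer of standard and triangular attention. We know of no earlier polynomial size lower bound for Edge Transformers or PPGNs of unrestricted depth on queries that a constant number of 3-WL rounds determines.

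Zweig and Bruna [12] separate singleton from pairwise aggregation on sets, for analytic activations. Grohe and Rosenbluth [11] compare message-passing networks whose messages do or do not depend on the receiver, and we borrow their term *targeted*. Work on symmetric circuits [13, 14] bounds equivariant models by levels of the WL hierarchy, whereas our separations lie inside one level.

That symmetric processors remain in equal states goes back to Angluin [15]. The Borsuk–Ulam theorem was used for width lower bounds by Wagstaff et al. [16]. In our upper bounds, power sums are used as in [3], matching through points on a circle as in [8], and equality tests through layer normalization as in [20].

## 3 Pair networks

A *relational graph* on a set $V$ of $n$ nodes is a map $\lambda\colon V^2\to\{0,\dots,R\}$ with $\lambda_{ii}=0$. A value $\lambda_{ij}\ge1$ is the *name* of the relation on the edge from $i$ to $j$, and $0$ means that there is no edge. We write $[m]=\{1,\dots,m\}$.

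A *pair network* keeps a state $X_{ij}$ for every $(i,j)\in V^2$. Initially, the state records $\lambda_{ij}$, whether $i=j$, and the colors of $i$ and $j$ if nodes are colored. The network runs a fixed sequence of steps, which may depend on $n$ and $R$. Each step applies the same functions at all pairs.

A *local step* replaces $X_{ij}$ by an arbitrary function of $(X_{ij},X_{ji})$. An *aggregation step* uses a set $M$ with an associative and commutative operation $\oplus$. It appends to $X_{ij}$ an element of $M$ of one of the following forms:

$$
\begin{aligned}
\text{multiplicative:}\quad &\textstyle\bigoplus_{l\in V}u(X_{il})\otimes v(X_{lj}),\\
\text{triangular:}\quad &\textstyle\bigoplus_{l\in V}f(X_{il},X_{lj}),\\
\text{targeted:}\quad &\textstyle\bigoplus_{l\in V}f(X_{il},X_{lj},X_{ij}).
\end{aligned}
$$

The functions $u,v,f$ are arbitrary. In the first form, $(M,\oplus,\otimes)$ is a semiring, where we do not require neutral elements. A network is multiplicative, triangular, or targeted if all its aggregation steps are. Each class contains the previous one.

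**Architectures.** PPGN and triangle multiplication are multiplicative, as are $(\max,+)$ products and pooling over rows or columns. An ET layer computes $\mathsf{FFN}(X+\mathsf{TriAttention}(\mathsf{LN}(X)))$, where

$$
\mathsf{TriAttention}(X)_{ij}=\sum_l \operatorname{softmax}_l\!\Big(\tfrac{1}{\sqrt d}\big\langle X_{il}W^Q,X_{lj}W^K\big\rangle\Big)\,\big(X_{il}W^{V_1}\odot X_{lj}W^{V_2}\big).
$$

Each coordinate is a quotient of two sums of the second form, so the ET is triangular. AlphaFold's triangle attention takes its query from the receiving pair and is targeted. So is the triplet aggregation of Ibarz et al. [6].

**Cost.** Local steps and storage are free. We measure aggregation in two ways.

- In a *digital* network, every $M$ is finite, and the cost is the sum of $\lceil\log_2|M|\rceil$ over all steps. The network may be drawn at random, provided that on each input all outputs are correct with probability at least $2/3$.
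- In an *analog* network, $M=\mathbb R$, the operations are $(+,\times)$ or $(\max,+)$, and all functions before the final decision are continuous. The cost is the number of aggregation steps.

With $L$ layers, total width $d$, and $p$-bit numbers, the architectures above have digital cost $O(Ld(p+\log n))$; see Lemma 6 for softmax. With exact real arithmetic, they have analog cost $O(Ld)$. Cost means digital cost unless stated otherwise.

**Structural encodings.** A *structural encoding* adds to the initial states any permutation-equivariant function of the unlabeled digraph $\{(i,j):\lambda_{ij}\ne0\}$. Random-walk probabilities, distances, and subgraph counts are examples. The lower bounds of Theorems 1 and 4 permit such encodings at no cost.

**Readout.** A network *decides* a property if every pair outputs the answer. Global pooling achieves this with two more multiplicative steps.

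## 4 The expressivity of small pair networks

We first ask when one layer can be replaced by many layers of a weaker kind. For $f\colon[R]^2\times\{0,\dots,R\}\to\mathbb Z$, let

$$
F_{ij}=\sum_{l\,:\,\lambda_{il}\neq0,\ \lambda_{lj}\ne0}f(\lambda_{il},\lambda_{lj},\lambda_{ij}).
$$

Assume that $R$ and $|f|$ are at most $n^{O(1)}$. One targeted step of cost $O(\log n)$ computes $F$. This step is triangular if $f$ ignores its last argument.

**Theorem 1.**

*(a) Suppose that $f$ ignores its last argument and that the matrix $(f(x,y))_{x,y}$ has rank $\rho\ge2$. The least cost of a multiplicative network computing $F$ is $\Omega(\min\{\rho,n\})$ and $O(\min\{\rho,n\}\log n)$.*

*(b) For general $f$, suppose that the matrix with rows $(x,y)$, columns $z$, and entries $f(x,y,z)$ has rank $\rho\ge2$. Then the same bounds hold for triangular networks.*

The upper bounds use a single layer. Hence depth saves at most a logarithmic factor over expanding the message function into separable terms or transmitting the whole multiset of names.

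The idea behind the lower bounds is the following. Consider a circulant graph with about $n$ different edge names, next to about $n$ nodes that every automorphism fixes. A fixed node sees all nodes of the circulant alike. A matrix product can therefore pass only a row sum of the circulant to the fixed nodes, and all of them receive the same sum. Triangular attention lets each fixed node ask its own question. In the opposite direction, even triangular attention gives every edge of the circulant the same answer, since these edges cannot pose queries.

The gaps do not depend on having many names in the input. Consider undirected graphs whose nodes are red, green, blue, or white. Call a pair of a green and a blue node *matched* if its number of common neighbors equals the degree of some red node.

**Theorem 2.**

*(a) A two-layer ET of constant width, with weights polynomial in $n$ and a sum readout, decides whether a matched pair exists. Every multiplicative network that does so has cost $\Omega(n)$.*

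*(b) A targeted network of cost $O(\log n)$ marks all matched pairs. Every triangular network that does so has cost $\Omega(n)$.*

In (a), a multiplicative network must produce $\Omega(n^3)$ bits in total, as many as an explicit tensor on triples.

**Higher orders.** An *order-$k$ network* keeps states on $V^k$. These initially record a label and the equality pattern of the tuple, and local steps may read all reorderings of the tuple. Let $\phi_j(\mathbf v,w)$ be $\mathbf v$ with its $j$-th entry replaced by $w$. Following the folklore $k$-WL, an aggregation step computes
$$\textstyle\bigoplus_w f(X_{\phi_1(\mathbf v,w)},\dots,X_{\phi_k(\mathbf v,w)}).$$
It is multiplicative if $f$ is a semiring product of $k$ unary functions, as in [3].

**Theorem 3.** *Fix $k\ge2$. Given $\lambda\colon V^k\to\{-n,\dots,n\}$, ask whether $\lambda(\phi_1(\mathbf v,w))=-\lambda(\phi_2(\mathbf v,w))>0$ for some $\mathbf v$ and $w$. One order-$k$ attention head of constant dimension, followed by a threshold and pooling, decides this. Every multiplicative order-$k$ network that does so has cost $\Omega(n^{1/(k-1)})$.*

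## 5 The logic of small pair networks

Müller et al. [1] observe that *grandmother* and *great-grandmother* can be defined from *mother* with three variables, so every model with 3-WL power can express them. A systematic reasoner should also apply such a rule to every relation, without spending separate channels on each. We formalize this with relation variables.

**Chain rules.** A *pattern* is a word $w=w_1\cdots w_\ell$ of variables. A walk with $\ell$ edges *matches* $w$ if its $g$-th and $h$-th edges have the same name whenever $w_g=w_h$. For example, $rr$ is the rule "grand-$r$", and $rrr$ is the rule "great-grand-$r$". The task is to decide whether a matching walk exists.

This property is a finite disjunction of three-variable sentences, so the WL hierarchy sees no obstacle for any pattern. Call $w$ *contiguous* if the occurrences of each variable are consecutive.

**Theorem 4.** *Fix a pattern $w$, and let $R\le n$ be sufficiently large. The least cost of deciding whether a walk matches $w$ is as follows.*

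| Type | Condition on $w$ | Example | Multiplicative | Triangular | Targeted |
|---|---|---|---|---|---|
| 0 | no variable repeats | $rs$ | $O(1)$ | $O(1)$ | $O(1)$ |
| 1 | contiguous, longest block has length 2 | $rr$ | $\Theta(R)$ | $O(1)$ | $O(1)$ |
| 2 | contiguous, some block has length at least 3 | $rrr$ | $\Theta(R)$ | $\Theta(R)^\dagger$ | $O(1)$ |
| 3 | not contiguous | $rsr$ | $\Omega(R)$ | $\Omega(R)$ | $\Omega(R)$ |

*The entry $\dagger$ holds for $R\le\sqrt n$. For larger $R$, this cost is $\Omega(\sqrt n)$ and $O(R)$.*

*Types 0 and 1 are decided by an ET of constant depth and width. Type 2 is decided by a softmax network of constant depth and width whose queries come from the receiving pair. In both cases, the weights are polynomial in $n$.*

*All lower bounds also hold for analog networks when names are real numbers in $[1,R]$. This remains true under the promise that either some walk matches exactly, or every walk with $\ell$ edges violates a required equality by at least $1$.*

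The analog bounds use real names because, with finitely many names, one real number can encode an entire multiset, as it does in [1].

**Systematic generalization.** The row for $rr$ identifies what attention adds. A single head composes every relation with itself, whereas matrix products must essentially treat one relation at a time.

The row for $rrr$ shows that this ability does not iterate. Intuitively, the pair $(x,z)$ would have to remember every $r$ for which grand-$r$ holds. The theorem rules out all other strategies as well. In particular, an ET with arbitrary real weights and exact arithmetic needs $Ld=\Omega(\min\{R,\sqrt n\})$ on real names.

A targeted head avoids this problem, because each edge can ask whether a walk with its own name ends at its tail. The row for $rsr$ shows that this change has a limit too.

## 6 Limitations

The hard inputs are highly symmetric, and our bounds do not cover unique node identifiers or independent random node features. With identifiers, products with permutation matrices can route data between pairs. Lower bounds then resemble those for the congested clique, where they would imply new circuit lower bounds [21]. Thus our results concern AlphaFold's operators, and not the complete system, which uses residue indices.

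For $R>\sqrt n$, we do not know the exact triangular cost of $rrr$. For type 3, we prove only the lower bound. Theorem 3 uses labels on $k$-tuples, and we do not know a version for graph inputs when $k\ge3$. Finally, we study what networks can represent and make no claim about training.

## 7 Conclusion

Matrix multiplication, triangular attention, and targeted attention on node pairs form a strict hierarchy with exponential gaps, although networks of all three kinds reach the same WL level. The gaps persist at any depth and are governed by the rank of the message function. For chain rules, we determined exactly which compositions each kind of network can evaluate for all relations at once. Extending this classification to tree-shaped and cyclic rules is a natural next step.

## A Extended preliminaries

**Protocols.** Alice holds $\xi$ and Bob holds $\zeta$. Each message is a function of the sender's input and of the earlier messages. By induction over the messages, if $(\xi,\zeta)$ and $(\xi',\zeta')$ have the same transcript, then so does $(\xi,\zeta')$.

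Let $\xi,\zeta\in[0,1]^m$ be indexed by $t\in\{0,\dots,m-1\}$. They *collide* if $\xi_t=\zeta_t=0$ for some $t$. We encode them by the names

$$
\pi_t=3t+2,\qquad \alpha_t=\pi_t+\xi_t,\qquad \beta_t=\pi_t-\zeta_t. \tag{1}
$$

These names lie in $[1,3m]$. Names with different indices differ by at least $1$, and $\alpha_t-\beta_t=\xi_t+\zeta_t$.

**Lemma 5.**

*(a) Deciding whether $\xi,\zeta\in\{0,1\}^m$ collide requires $\Omega(m)$ bits, even with public randomness and error $1/3$.*

*(b) Suppose that a protocol on $[0,1]^m\times[0,1]^m$ exchanges $N$ real numbers that depend continuously on the input. If Alice accepts all colliding inputs and rejects all inputs with $\xi+\zeta=\mathbf 1$, then $N\ge m$.*

*Proof.* Part (a) is the lower bound for set disjointness [17].

For (b), let $x$ range over the boundary of $[-1,1]^m$, and let $T(x)\in\mathbb R^N$ be the transcript on $\xi=(\mathbf 1+x)/2$, $\zeta=(\mathbf 1-x)/2$. The Borsuk–Ulam theorem [18] says that every continuous map $S^{m-1}\to\mathbb R^{m-1}$ identifies two antipodal points. So if $N<m$, then $T(x)=T(-x)$ for some $x$.

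After exchanging $x$ and $-x$ if necessary, some $x_t$ equals $-1$. Combine Alice's input for $x$ with Bob's input for $-x$. These collide at $t$. However, Alice has the same input and transcript as for $x$, so she rejects, a contradiction. ∎

**Softmax in finite precision.** Floating-point addition is not associative. The following order-independent implementation, in the manner of [19], places attention in the digital model.

**Lemma 6.** *If scores and values are bounded by $B\ge1$ in absolute value, a softmax-weighted mean can be computed with error $\eta\in(0,1)$ by one aggregation of cost $O(\log(nB/\eta))$. Each message depends only on its own score and value.*

*Proof.* Let $\Lambda=\ln(CnB/\eta)$ for a large constant $C$. Write a score as $e\Lambda+s$ with *level* $e\in\mathbb Z$ and $0\le s<\Lambda$. For value $y$, the message consists of $e$ and the numbers $\exp(s)$ and $y\exp(s)$, rounded to multiples of $\eta/(CB)$.

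An element of $M$ stores a level $e$ and accumulators for the levels $e$ and $e-1$. The operation $\oplus$ keeps the larger level, adds accumulators of equal level, and discards those that are two or more levels below the top. Addition is modulo a number large enough to prevent overflow. This operation is associative and commutative, because the two top levels of the final result are never discarded.

The discarded terms have total relative weight at most $n\exp(-\Lambda)$. Every retained weight has relative error at most $\eta/(CB)$. A local step rescales the two levels and divides, with error at most $\eta$ for large $C$. ∎

## B Proofs

An automorphism of the input preserves the initial states, including any structural encoding. Since $\oplus$ is associative and commutative, induction shows that it preserves all later states. We use this fact throughout.

In the next three lemmas, the groups are known to both players and consist of automorphisms of every input under consideration. Each player maintains the states on a set of pairs that is closed under transposition, so local steps need no communication. We count the elements of $M$ sent per aggregation step. Aggregates over empty sets are skipped.

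**Lemma 7 (fixed nodes).** *Let $V=I\sqcup J$, and suppose that a group fixes $I$ pointwise and has at most $c$ orbits on $J$. Bob holds the states on $J^2$, and Alice holds all others.*

*(a) A multiplicative step can be simulated by sending $3c^2$ elements.*

*(b) If Alice also holds the states on $J^2$, a triangular step can be simulated by sending $c^2$ elements to Bob.*

*Proof.* For $i\in I$ and $l\in J$, the states $X_{il}$ and $X_{li}$ depend only on $i$ and the orbit of $l$.

Consider a target $(i,j)\in J^2$. Bob computes the terms with $l\in J$. In a triangular step, the aggregate over $l\in I$ is known to Alice and depends only on the orbits of $i$ and $j$. She sends these $c^2$ elements. This proves (b) and handles Bob's targets in (a).

For a target in $I^2$, Alice knows all terms. For $i\in I$ and $j\in J$, she knows the terms with $l\in I$. An orbit $O\subseteq J$ with representative $o$ contributes
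$$u(X_{io})\otimes\bigoplus_{l\in O}v(X_{lj}).$$
The second factor depends only on $O$ and the orbit of $j$, so Bob sends $c^2$ elements. Targets in $J\times I$ are symmetric. ∎

**Lemma 8 (independent halves).** *Let $V=A\sqcup B$. Suppose that one group acts on $A$ and fixes $B$ pointwise, another acts on $B$ and fixes $A$ pointwise, and together they have at most $c$ orbits. Alice holds all pairs with an endpoint in $A$, and Bob holds all pairs with an endpoint in $B$. A targeted step can be simulated by sending $2c^2$ elements.*

*Proof.* Alice can compute all targets in $A^2$, and Bob all targets in $B^2$. For a mixed target $(i,j)$, Alice computes the aggregate over $l\in A$ and Bob the aggregate over $l\in B$. The two groups move $i$ and $j$ independently, so both aggregates depend only on the orbits of $i$ and $j$. The players announce them. ∎

The third construction connects two halves by a bridge that triangular steps cannot use efficiently. Let $q$ be prime, and let $G$ be the group of maps $x\mapsto ax+b$ on $\mathbb F_q$ with $a\ne0$. It is transitive on ordered pairs of distinct points.

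Suppose that $V$ is partitioned into at most $c$ classes. Among them are two copies $A_0,B_0$ of $G$ and two copies $A_1,B_1$ of $\mathbb F_q^2$. Assume that we have the following groups of automorphisms.

- $G_A\cong G$ acts on $A_0$ by left multiplication and on the first coordinate of $A_1$. It fixes all other nodes.
- $G_B\cong G$ acts in the same way on $B_0$ and $B_1$.
- $H$ fixes $A_0\cup B_0$ pointwise. It acts on $A_1$ and $B_1$ by all simultaneous translations of the second coordinate, and it is transitive on each remaining class.

Put $A=A_0\cup A_1$ and $B=B_0\cup B_1$. The pairs in $A^2\setminus A_1^2$ are *private* to Alice, and those in $B^2\setminus B_1^2$ are private to Bob. Both players hold all remaining pairs, which we call *public*.

**Lemma 9 (bridge).** *In this setting, a triangular step can be simulated by sending $2(c^2+1)$ elements.*

*Proof.* If $(i,j)$ is private to Alice, then $i,j\in A$. Hence no pair $(i,l)$ or $(l,j)$ is private to Bob, and Alice computes the result alone. The same holds for Bob.

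For a public pair $(i,j)$, let $a_{ij}$ be the aggregate over those $l$ for which $(i,l)$ or $(l,j)$ is private to Alice. Such an $l$ lies in $A$, so neither pair is private to Bob, and Alice knows $a_{ij}$. Define $b_{ij}$ likewise. These two aggregates range over disjoint sets, and all remaining terms are public.

We claim that $a_{ij}$ depends only on the classes of $i$ and $j$ and, if both lie in $A_1$, on whether their first coordinates agree. There are three cases.

1. If $i,j\notin A$, the aggregate is empty.
2. If $i\in A_0$, then $j\notin A$ because the pair is public. The group $G_A$ is transitive on $A_0$ and fixes $j$. The group generated by $G_B$ and $H$ is transitive on the class of $j$ and fixes $i$. So all such pairs with $j$ in a given class form one orbit, on which $a_{ij}$ is constant. The case $j\in A_0$ is symmetric.
3. Otherwise $i,j\notin A_0$, and at least one of them lies in $A_1$. Then
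$$a_{ij}=\bigoplus_{l\in A_0}f(X_{il},X_{lj}).$$
The groups $G_B$ and $H$ fix every $l\in A_0$. Therefore $a_{ij}$ is unchanged when they act on $i$ alone or on $j$ alone. This is where we use that the message ignores $X_{ij}$. Hence only the classes and the first coordinates of the endpoints in $A_1$ matter. Invariance under the 2-transitive group $G_A$ gives the claim.

Thus Alice announces at most $c^2+1$ elements, and so does Bob. ∎

For the upper bounds, we use ReLU feed-forward networks and the following fact. For real numbers $\sigma_1,\dots,\sigma_n$ and $\kappa>0$,

$$
\max_l\sigma_l-\frac{\ln n}{\kappa}\;\le\;\sum_l\operatorname{softmax}_l(\kappa\sigma_l)\,\sigma_l\;\le\;\max_l\sigma_l. \tag{2}
$$

Indeed, $\kappa$ times the middle term equals $\ln\sum_l e^{\kappa\sigma_l}$ minus the entropy of the softmax distribution.

Let $R\ge2$, $\theta_{ij}=\pi\lambda_{ij}/R$, and $\delta=1-\cos(\pi/R)=\Omega(R^{-2})$. A state is *standard* if it has the form $(z,-z)$, where $z$ consists of $1$, $\cos\theta_{ij}$, $\sin\theta_{ij}$, a fixed number of Boolean flags stored as $\pm1$, and four zeros. Standard states have mean zero and a common norm, so layer normalization only multiplies them by a constant.

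**Lemma 10.** *Let $P,Q$ be flags, read as $0$ or $1$, and let $\mu\in\{0,1\}$. One ET layer of constant width, with weights polynomial in $n$ and $R$, maps standard states to standard states and sets a chosen flag to*
$$\big[\,\exists l:\ P_{il}\wedge Q_{lj}\wedge(\mu=0\ \vee\ \lambda_{il}=\lambda_{lj})\,\big].$$

*Proof.* Put
$$\sigma_{ilj}=P_{il}+(Q_{lj}-2-\mu)+\mu\cos\theta_{il}\cos\theta_{lj}+\mu\sin\theta_{il}\sin\theta_{lj}.$$
This equals $0$ if $l$ is a witness and is at most $-\delta$ otherwise. It is a sum of four products of a linear function of $X_{il}$ and a linear function of $X_{lj}$.

Choose $W^Q,W^K$ so that the score is $\kappa\sigma_{ilj}$, where $\kappa=4\ln(n)/\delta$. Choose $W^{V_1},W^{V_2}$ so that the four products are written to the four zero coordinates of $z$. By (2), the sum of these coordinates after attention is at least $-\delta/4$ if a witness exists, and at most $-\delta$ otherwise.

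The feed-forward network clips this sum between $-3\delta/4$ and $-\delta/2$ and rescales it to a flag. It resets the four coordinates and copies the rest. The result tolerates an error of $\delta/4$ in the sum. ∎

### Proof of Theorem 1

*Upper bounds.* Choose a prime $p=n^{O(1)}$ larger than $n$, $(R+1)^2$, and $2n\max|f|$. It suffices to compute $F$ modulo $p$, and reduction modulo $p$ does not increase rank. In (a), write $f=\sum_{a\le\rho}u_a(x)v_a(y)$ over $\mathbb F_p$. In (b), write $f=\sum_{a\le\rho}g_a(x,y)h_a(z)$ and apply the factors $h_a$ locally. With zero messages on non-edges, both cases take $\rho$ steps of cost $O(\log n)$.

Alternatively, let $\gamma$ generate $\mathbb F_p^*$. The element $s_l=\gamma^{(R+1)\lambda_{il}}\gamma^{\lambda_{lj}}$ determines $(\lambda_{il},\lambda_{lj})$. Each power sum $\sum_l s_l^t$ with $t\in[n]$ is one multiplicative step. Since $p>n$, Newton's identities recover the multiset of the $s_l$, and a local step computes $F_{ij}$.

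*Lower bounds.* Let $m=\min\{\rho-1,\lfloor(n-2)/3\rfloor\}$, and choose a nonsingular submatrix of order $m+1$. In both constructions, $J$ consists of two copies $J_1,J_2$ of a cyclic group, which acts on both by translation. All other nodes belong to $I$, including isolated nodes that pad the graph to size $n$.

For (a), let the rows be $x_0,\dots,x_m$ and the columns $y_0,\dots,y_m$. Use the group $\mathbb Z_m$. For each $a\in\{0,\dots,m\}$, one node of $I$ has edges named $x_a$ to all of $J_1$. Bob holds $T\subseteq[m]$. For $t\in[m]$, the edge from $s\in J_1$ to $s+t\in J_2$ is named $y_t$ if $t\in T$, and $y_0$ otherwise. The output from the $a$-th node to any node of $J_2$ is
$$\sum_{t\in T}f(x_a,y_t)+(m-|T|)f(x_a,y_0).$$
By nonsingularity, these outputs determine $T$. They belong to Alice, who has no input. By Lemma 7(a), they are determined by a transcript whose length is linear in the cost.

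For (b), let the rows be $(x_a,y_a)$ and the columns $z_t$, with $0\le a,t\le m$. Use the group $\mathbb Z_{m+1}$, and give the pair from $s\in J_1$ to $s+t\in J_2$ the value $z_t$. Alice holds $T\subseteq[m]$. For each $a\in[m]$, one node of $I$ has edges from all of $J_1$ and to all of $J_2$. Their names are $x_a$ and $y_a$ if $a\in T$, and $x_0$ and $y_0$ otherwise. The output on $J_1\times J_2$ at offset $t$ is
$$\sum_{a\in T}f(x_a,y_a,z_t)+(m-|T|)f(x_0,y_0,z_t).$$
These outputs again determine $T$. They belong to Bob, who has no input, and Lemma 7(b) applies.

In both families, the unlabeled digraph does not depend on $T$, so both players know every structural encoding. Some fixed choice of the network's randomness is correct on at least two thirds of the $2^m$ sets $T$. These sets have distinct transcripts, so the cost is $\Omega(m)$. ∎

### Proof of Theorem 2

*Upper bounds.* Start from standard states with flags for adjacency and colors. With uniform attention, the first ET layer gives the pair $(i,j)$ the numbers $\deg(i)/n$ and $|N(i)\cap N(j)|/n$. Its feed-forward network outputs $(z,-z)$, padded with zeros, where

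$$
z=\begin{cases}
(\deg(i)/n,\,1,\,0,\,0,\,0)& \text{if $i$ is red and $j$ is green},\\
(0,\,0,\,|N(i)\cap N(j)|/n,\,1,\,0)& \text{if $i$ is green and $j$ is blue},\\
(0,0,0,0,1)&\text{otherwise.}
\end{cases}
$$

This is possible because $Px=\operatorname{ReLU}(x+P-1)$ for $x\in[0,1]$ and $P\in\{0,1\}$.

Layer normalization turns $z$ into $z/\|z\|$, up to a constant factor. Let $\sigma_{ilj}$ be the inner product of coordinates 1–2 of this unit vector at $(i,l)$ with coordinates 3–4 at $(l,j)$. It equals $1$ if $i,l,j$ are red, green, and blue and $\deg(i)=|N(l)\cap N(j)|$. Otherwise it is at most $\cos(1/(2n))=1-\Omega(n^{-2})$. As in Lemma 10, the second layer separates these cases by (2). The sum of the resulting indicators decides (a).

For (b), compute degrees and common-neighbor counts at cost $O(\log n)$. One targeted disjunction over the red nodes $l$ then marks the matched pairs.

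*Lower bounds.* Let $m=\lfloor n/35\rfloor$. Alice holds $S\subseteq[m]$ and Bob holds $T\subseteq[m]$.

The set $I$ contains nodes $1,\dots,m$, a further $2m$ white nodes, and isolated white padding. Node $t$ is adjacent to the first $2t-1$ of the further nodes. It is red if $t\in S$ and white otherwise.

The set $J$ consists of four copies of $\mathbb Z_{8m}$: one green, one blue, and two white. Define $\tau_1,\dots,\tau_{4m}$ by $(\tau_{2t-1},\tau_{2t})=(1,1)$ for $t\in T$, and $(2,0)$ for all other $t\in[2m]$. A green node $y$ is adjacent to $y+1,\dots,y+4m$ in both white copies. For each $u\in[4m]$, a blue node $z$ is adjacent to $z+u$ in the first $\tau_u$ white copies. Translation is an automorphism, with four orbits on $J$.

A cyclic interval of length $4m$ in $\mathbb Z_{8m}$ meets $[4m]$ in a prefix or a suffix, and all of these occur. So the common-neighbor counts of green–blue pairs are exactly the prefix and suffix sums of $\tau$. The odd prefix sums are the numbers $2t-1$ with $t\in T$. Since the total is $4m$, every odd suffix sum exceeds $2m$.

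Hence a matched pair exists if and only if $S\cap T\ne\emptyset$. Lemmas 7(a) and 5(a) prove (a). For (b), fix $T=[m]$. The marks on $J^2$ then determine $S$, and Lemma 7(b) gives cost $\Omega(m)$ by counting transcripts as above. ∎

### Proof of Theorem 3

For the upper bound, use the head of Lemma 10 with its query from $\phi_1(\mathbf v,w)$ and its key from $\phi_2(\mathbf v,w)$. The angles encode $|\lambda|$, and the flags encode the signs.

For the lower bound, choose a prime $q=\Theta(n^{1/(k-1)})$ with $4q^{k-1}\le n$. Let $J=\mathbb F_q^{k-1}$, and let $I$ consist of the remaining nodes. The group $\mathrm{GL}_{k-1}(q)$ acts on $J$ and fixes $I$ pointwise.

A tuple in $J^k$ that spans $J$ has a unique linear dependency up to scaling, and these dependencies correspond bijectively to the orbits of spanning tuples. Call the tuple a *circuit* if every $k-1$ of its entries form a basis, that is, if the dependency has no zero coefficient. There are $m=(q-1)^{k-1}$ orbits of circuits. Call the other spanning tuples *shared*. They form at most $2kq^{k-2}$ orbits.

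Use the names (1). Label the $t$-th orbit of circuits by $\beta_t$. Pick nodes $i_0,\dots,i_{m-1}\in I$, and label each tuple that starts with $i_t$ by $-\alpha_t$. All other labels are $0$. The property holds if and only if $\xi$ and $\zeta$ collide.

Bob holds all spanning tuples in $J^k$, and Alice holds all tuples except the circuits. Both sets are closed under reordering. Consider a multiplicative step with target $\mathbf v$, and call the tuples $\phi_j(\mathbf v,w)$ the *faces* of the term $w$. Any two faces have $k-1$ entries in common.

1. Suppose that $\mathbf v$ is a circuit. For $w\in J$, all faces span $J$, so Bob knows the term. For $w\in I$, the $j$-th face is a basis with $w$ inserted at position $j$, so its orbit does not depend on $\mathbf v$. Alice sends the single aggregate over $w\in I$.
2. Suppose that $\mathbf v$ is shared. If some face of a term is a circuit, then $w\in J$ and all its faces span $J$, so Bob knows the term. Alice knows all other terms. Each player announces one partial aggregate per shared orbit.
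3. For any other $\mathbf v$, Alice knows all terms without a circuit face. If $\phi_j(\mathbf v,w)$ is a circuit, then $\mathbf v$ consists of a basis and the entry $v_j$, which must lie in $I$. This determines $j$. Every other face also consists of a basis with $v_j$ at position $j$, so its state is $X_{\mathbf v}$. By distributivity, Alice needs only the aggregate of the $j$-th factor over these $w$. This aggregate is the same for all bases, so Bob sends $k$ elements in total.

Each step thus takes $O(q^{k-2})$ elements. By Lemma 5(a), the cost is $\Omega(m/q^{k-2})=\Omega(q)$. ∎

### Proof of Theorem 4

We prove the lower and upper bounds in two propositions.

**Proposition 11.** *The following bounds hold for digital networks, and for analog networks under the promise of Theorem 4, with arbitrary structural encodings.*

*(a) If a variable repeats in $w$, multiplicative networks have cost $\Omega(R)$.*

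*(b) If $w$ is not contiguous, targeted networks have cost $\Omega(R)$.*

*(c) If $w$ has type 2, triangular networks have cost $\Omega(\min\{R,\sqrt n\})$.*

*Proof.* Each construction has layers $V_0,\dots,V_\ell$, all edges from $V_{h-1}$ to $V_h$ for $h\in[\ell]$, and isolated padding nodes. The unlabeled digraph is therefore fixed, and every walk with $\ell$ edges visits the layers in order.

We select one variable $r$ and give the name $1$ to all edges at positions $h$ with $w_h\neq r$. At the positions of $r$, we use the names (1) so that three conditions hold:

- one position carries only names $\alpha_t$;
- another position carries only names $\beta_t$;
- for every $t$, some walk uses index $t$ at all positions of $r$.

Then a matching walk exists if and only if $\xi$ and $\zeta$ collide. If $\xi+\zeta=\mathbf 1$, every walk violates an equality by at least $1$. By Lemma 5, a simulation with $O(1)$ elements per step implies cost $\Omega(m)$. In the analog case, the transcript is continuous because its entries are finite sums or maxima of continuous functions. It remains to choose the layers and names.

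(a) Let $m=\min\{\lfloor R/3\rfloor,\lfloor n/(\ell+1)\rfloor\}$, and let every layer be a copy of $\mathbb Z_m$. Let $h$ be the last position of $r$, and name the edge from $y\in V_{h-1}$ to $y+t\in V_h$ by $\beta_t$. At every earlier position of $r$, name the edges with tail $t$ by $\alpha_t$. These tails lie outside $J=V_{h-1}\cup V_h$. Translating $J$ and fixing all other nodes is therefore an automorphism, and Lemma 7(a) applies.

(b) Use the same $m$ and layers. Choose $r$ and a position $g$ with $w_g\ne r$ such that $r$ occurs both before and after $g$. At a position $h$ of $r$, name the edge from $y$ to $y+t$ by $\alpha_t$ if $h<g$, and by $\beta_t$ if $h>g$.

Let $A$ consist of $V_0,\dots,V_{g-1}$ and the padding, and let $B$ consist of the other layers. All edges between $A$ and $B$ are named $1$. Hence the layers in $A$ and the layers in $B$ can be translated independently, and the padding can be permuted freely. Lemma 8 applies.

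(c) Let $r$ occupy the positions $a+1,\dots,b$, where $b-a\ge3$. Choose a prime $m=q=\Theta(\min\{R,\sqrt n\})$ with $3q\le R$ and $(\ell+1)q^2\le n$. In the notation of Lemma 9, set
$$V_a=A_0,\qquad V_{a+1}=A_1,\qquad V_{b-1}=B_1,\qquad V_b=B_0.$$
These four layers are distinct. All other layers are copies of $\mathbb F_q$, whose elements we regard as second coordinates. Name the edges as follows.

- The edge from $g\in A_0$ to $(x,y)\in A_1$ is named $\alpha_{g^{-1}(x)}$.
- The edge from $(x,y)\in B_1$ to $g\in B_0$ is named $\beta_{g^{-1}(x)}$.
- At positions $a+2,\dots,b-1$, an edge from second coordinate $y$ to second coordinate $y+t$ is named $\pi_t$.

For each $t$, a walk with index $t$ throughout exists: take the identity in $A_0$ and $B_0$, first coordinates equal to $t$, and second coordinates that increase by $t$.

The groups $G_A$ and $G_B$ preserve the names, since $(g'g)^{-1}(g'x)=g^{-1}(x)$. Let $H$ translate all second coordinates simultaneously and permute the padding freely. It also preserves the names. Only private pairs depend on $\xi$ or $\zeta$, so Lemma 9 applies. ∎

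**Proposition 12.** *The upper bounds in Theorem 4 hold, with the stated networks.*

*Proof.* Let $E_r$ be the Boolean matrix of the edges named $r$. For a contiguous pattern, the relation "a matching walk leads from $i$ to $j$" is the Boolean product, over the blocks, of the matrices $\bigvee_{r\in[R]}E_r^{\,b}$, where $b$ is the block length. This takes $O(R)$ multiplicative steps of one bit each.

For $b=1$, the factor is the adjacency matrix, which gives cost $O(1)$ for type 0. For $b=2$, it is one triangular disjunction, which gives cost $O(1)$ for type 1. Lemma 10 implements the factor for $b=2$ with $\mu=1$. It implements the Boolean products and the two pooling steps with $\mu=0$. So an ET with at most $\ell+3$ layers and constant width decides types 0 and 1.

For type 2, let $P^h_{ij}$ indicate that $(i,j)$ is the last edge of a walk matching $w_1\cdots w_h$, and let $\mu=[w_{h+1}=w_h]$. Then $P^1_{ij}=[\lambda_{ij}\neq0]$, and contiguity gives
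$$P^{h+1}_{ij}=[\lambda_{ij}\ne0]\wedge\exists l\,\big(P^h_{li}\wedge(\mu=0\ \vee\ \lambda_{li}=\lambda_{ij})\big).$$
After a transposition, this is one targeted step of one bit.

To implement it by attention, use the query $y^*=(1,\mu\cos\theta_{ij},\mu\sin\theta_{ij})$, and use $y_l=(P^h_{li},\mu\cos\theta_{li},\mu\sin\theta_{li})$ as both key and value. A witness has $y_l=y^*$, and every other $l$ has $\langle y_l-y^*,y^*\rangle\le-\delta$. Let $\bar y$ be the attention output for the scores $\kappa\langle y_l,y^*\rangle$, where $\kappa=\delta^{-1}\ln(20n/\delta)$.

Without a witness, $\|\bar y-y^*\|_1\ge\delta$. With a witness, $\|\bar y-y^*\|_1\le5ne^{-\kappa\delta}=\delta/4$. A ReLU network of constant size separates these cases and computes $P^{h+1}_{ij}$. Pooling $P^\ell$ gives the answer. ∎

Since each class of networks contains the previous one, Propositions 11 and 12 give every entry of the table and prove Theorem 4. ∎
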